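# On Training μ-Networks with Binary Weights to the Shannon Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $n$ binary weights cannot store more than $(1+o(1))n$ random labels. We show that suitable nonoverlapping (μ) networks can be trained efficiently up to this limit. Fix a load $\alpha<1$. First, a union of μ-binary perceptrons with receptive fields of size $O(\log n)$ can be trained in polynomial time to store $\alpha n$ uniform Boolean patterns with random labels. Our main result needs only a constant number of hidden units, each seeing a constant fraction of the inputs. There the patterns are Gaussian, and the output is the sign of a fixed polynomial, chosen according to $\alpha$, in the weighted sums of the units. We find $\pm1$ weights that store all $\alpha n$ patterns, using a number of arithmetic operations linear in the size of the data. For $\alpha\ge1$, the same construction comes arbitrarily close to the least training error allowed by the rate-distortion bound. All guarantees hold with probability tending to one.

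## 1 Introduction

A binary weight holds one bit, and it is natural to ask how much of that bit a training algorithm can use. Golea, Marchand and Hancock (1993) motivated their study of μ-binary-perceptron networks by two facts. Binary networks can have a high capacity: Barkai and Kanter (1991) calculated that a nonoverlapping parity machine stores one random pattern per weight, the most that counting allows. Yet finding binary weights is NP-complete in the worst case (Pitt and Valiant 1988). Golea et al. proposed combining nonoverlapping architectures with reasonable distributions, and they PAC learned unions of μ-binary perceptrons under the uniform distribution. Their samples are much larger than the number of weights, so their result does not say whether the capacity can be reached.

For the architectures studied since, algorithms have fallen short of it. A single binary perceptron has capacity about $0.833$ patterns per weight (Krauth and Mézard 1989; proved, subject to numerical conditions, by Ding and Sun 2019 and Huang 2024). Efficient algorithms have been proved to store $0.005$ (Kim and Roche 1998) and $0.1$ (Li, Schramm and Zhou 2025). Message passing stores more than $0.7$ in experiments (Braunstein and Zecchina 2006). Nonmonotone perceptrons meet the Shannon bound in replica calculations (Hosaka, Kabashima and Nishimori 2002), but in the related symmetric perceptron stable algorithms provably fail below capacity (Gamarnik et al. 2022). Linear algebra over GF(2) does store one label per bit (Dietzfelbinger and Pagh 2008), but it computes parities of the individual input bits.

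In this paper we show that the proposal of Golea et al. leads all the way to one bit per weight. We prove two results.

1. **Unions of μ-binary perceptrons** with logarithmic receptive fields can be trained in polynomial time at every load $\alpha<1$, on uniform Boolean patterns with random labels (Theorem 1).
2. **Trees with a constant number of wide hidden units** and a suitable fixed polynomial output gate can be trained in linear time at every load $\alpha<1$, on Gaussian patterns. At loads $\alpha\ge1$ they approach the rate-distortion bound (Theorem 2).

The first algorithm searches each small receptive field exhaustively. This is impossible in the second setting, where each unit has $\Theta(n)$ weights, as in the perceptron and the parity machine. We know of no earlier proof that a network of that kind can be trained efficiently at loads approaching one.

We use several known ideas. Covering examples one hidden unit at a time appears in Marchand, Golea and Ruján (1990). Building weights from martingale increments is due to Montanari (2019) and El Alaoui, Montanari and Sellke (2021). It was applied to real-weight perceptrons by El Alaoui and Sellke (2022) and Montanari and Zhou (2024). Our output polynomial applies spatial coupling (Kudekar, Richardson and Urbanke 2011) to the codes of Sourlas (1989). Aref, Macris and Vuffray (2015) gave numerical and cavity-method evidence that coupling helps in lossy compression. Encoding in many stages of low rate follows Venkataramanan, Sarkar and Tatikonda (2014). Other tools are credited where they are used.

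## 2 Definitions

A training set consists of $m$ patterns $x^1,\dots,x^m\in\mathbb R^n$ with labels $y_1,\dots,y_m\in\{\pm1\}$. The *load* is $\alpha=m/n$. The coordinates are divided in advance into disjoint *blocks* of size $d$. Block $k$ has inputs $x_k$ and weights $w_k\in\{\pm1\}^d$.

A *union of μ-binary perceptrons* outputs $+1$ if some block *fires*, meaning $w_k\cdot x_k\ge\theta_k$. Both weights and thresholds are trained. We write Boolean inputs as $\pm1$, which only changes the thresholds.

A *polynomial tree* has $K$ blocks, so $n=Kd$, and outputs
$$\operatorname{sign}P(z_1,\dots,z_K),\qquad z_k=w_k\cdot x_k/\sqrt d .$$
We call $z_k$ the *field* of block $k$. Neither $K$ nor the polynomial $P$ depends on $n$ or on the data, and only the weights are trained. The choice $P=z_1+\dots+z_K$ gives the binary perceptron, and $P=z_1\cdots z_K$ gives the machine of Barkai and Kanter. A pattern is *stored* if $yP(z)>0$.

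"With high probability" means with probability tending to one as $n\to\infty$. For Gaussian patterns, real arithmetic, the evaluation of fixed scalar functions and the drawing of a Gaussian number have unit cost. We write $h$ for the binary entropy in nats, and $a_+=\max(a,0)$.

**Lemma 1** *Let the labels be uniform and independent of the patterns, and let $0\le\pi\le1/2$. The probability that some member of a class of $F$ functions makes at most $\pi m$ errors is at most $Fe^{m(h(\pi)-\ln2)}$.*

**Proof:** A Hamming ball of radius $\pi m$ has at most $e^{mh(\pi)}$ points. Take a union bound. □

For $\alpha\ge1$, define $D(\alpha)\in[0,1/2)$ by
$$\ln2-h(D(\alpha))=(\ln 2)/\alpha .$$
Polynomial trees have $F\le2^n$. Unions have $F\le2^n(d+2)^{n/d}$, which is $2^{n+o(n)}$ when $d\to\infty$. At a load $\alpha>1$, both therefore have training error at least $D(\alpha)-o(1)>0$ with high probability. This is the *Shannon limit*.

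## 3 Training Networks with Binary Weights

### 3.1 Training Unions of μ-binary Perceptrons

The algorithm visits the blocks in order, in two steps:

1. While at least $m/\ln^2n$ positive patterns are uncovered, it searches the next block for a perceptron that covers many of them and fires on no negative pattern.
2. It gives each remaining positive pattern a block of its own.

The following lemma shows that step 1 extracts almost $d$ bits from each block.

**Lemma 2** *Fix $0<\alpha<1$ and $0<\eta<1/5$. Let $d=\lceil\Lambda\ln n\rceil$, where $\Lambda$ is a large enough constant depending on $\eta$. Suppose that $m=\lfloor\alpha n\rfloor$, $N=(1/2+o(1))m$ and $m/\ln^2n\le u\le m-N$. Put*
$$\lambda=\ln(1+N/u),\qquad c=\lfloor(1-4\eta)\,d\ln2/\lambda\rfloor .$$
*Draw $N$ negative and $u$ positive points independently and uniformly from $\{\pm1\}^d$. With probability $1-o(1)$, uniformly in $u$, some binary perceptron fires on exactly $c$ positive points and on no negative point.*

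**Proof:** We have $\ln2-o(1)\le\lambda=O(\ln\ln n)$, so $c\to\infty$ and $c\le d$. Choose $0<\zeta<1/2$ with $h(\zeta)\le\eta\ln2$. Greedy packing gives a set $\mathcal W$ of at least $2^{(1-\eta)d}$ weight vectors with pairwise Hamming distances at least $\zeta d$.

Let $\theta$ be the largest threshold whose firing probability $p$ is at least $c/(N+u)=n^{-1+o(1)}$. By Stirling's formula, $\theta/d$ tends to the $\tau>0$ with $\ln2-h((1+\tau)/2)=1/\Lambda$. The ratio of consecutive binomial tails at this point tends to $(1+\tau)/(1-\tau)$. As $\Lambda\to\infty$ we have $\tau\to0$ and $\Lambda\tau^2/2\to1$. For large $\Lambda$, therefore,
$$c\le p(N+u)\le(1+\eta)c .$$

If two distinct vectors of $\mathcal W$ both fire on a point, then the weighted sum over the coordinates where they agree is at least $\theta$. By Hoeffding's inequality, for large $\Lambda$ this has probability
$$\rho\le\exp\Big(-\frac{\theta^2}{2(1-\zeta)d}\Big)\le n^{-1-\zeta/2}\le p\,n^{-\zeta/2}.$$

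Let $E_w$ be the event that $(w,\theta)$ has the required property. Then
$$\Pr(E_w)=\binom uc p^c(1-p)^{N+u-c}\ge e^{-c\lambda-\eta c-o(d)} .$$
Hence $|\mathcal W|\Pr(E_w)\ge e^{\eta(3\ln2-1)d-o(d)}\to\infty$.

Now condition on $E_w$ and on the set of points where $w$ fires. Another vector $w'\in\mathcal W$ fires on each point of this set with probability $\rho/p$. It fires on each other point with probability
$$p'=(p-\rho)/(1-p)=p\,(1+O(n^{-\zeta/2})).$$
Sum over the number $j$ of shared points, using $\binom{u-c}{c-j}\le\binom uc\big(\frac c{u-c}\big)^j$. This gives
$$\Pr(E_{w'}\mid E_w)\le\binom uc p'^{\,c}(1-p')^{N+u-2c}\Big(1+\frac{\rho}{p}\cdot\frac{c}{(u-c)p'}\Big)^c .$$
The right side is $(1+o(1))\Pr(E_{w'})$, since $c$, $mp$ and $c/(up)$ are all $O(\ln^2n)$. By Chebyshev's inequality, some $E_w$ occurs with probability $1-o(1)$. □

**Theorem 1** *For every $0<\alpha<1$ there is a constant $\Lambda$ with the following property. Given $\lfloor\alpha n\rfloor$ independent uniform Boolean patterns with independent uniform labels, a polynomial time algorithm finds, with high probability, a union of μ-binary perceptrons on blocks of size $\lceil\Lambda\ln n\rceil$ that classifies all of them correctly.*

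**Proof:** Choose $\eta$ with $\alpha<1-5\eta$, and take $\Lambda\ge4$ as in Lemma 2. There are $s=\lfloor n/d\rfloor$ blocks. With high probability there are $N=(1/2+o(1))m$ negative patterns.

In step 1, let $u$ be the number of uncovered positive patterns. Try all weights and thresholds of the next block, looking for the perceptron of Lemma 2. This takes polynomial time. If there is none, set the threshold so that the block never fires. Each block is independent of the earlier ones, so each search fails with conditional probability $o(1)$. By Markov's inequality, only $o(s)$ searches fail, with high probability.

The quantity $\ln\binom{N+u}{u}$ is initially at most $m\ln2$. Each success lowers it by at least $c\lambda\ge(1-5\eta)d\ln2$. Step 1 therefore ends after at most $(\alpha/(1-5\eta)+o(1))s$ blocks.

Step 2 needs at most $m/\ln^2n=o(s)$ further blocks. Each uses its own pattern as the weight vector, with threshold $d$. The probability that any of them fires on a negative pattern is at most $m^22^{-d}\to0$. Unused blocks are set never to fire. □

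### 3.2 Training Trees with a Constant Number of Hidden Units

From now on the patterns have independent standard Gaussian coordinates. Our polynomials $P$ are odd. Replacing $x^\nu$ by $y_\nu x^\nu$, we may therefore assume that all labels are $+1$. We put $A=m/d$, a large constant.

Most of $P$ is a weighted sum of copies of one polynomial $\varphi$, each applied to its own *group* of $\ell$ blocks. The construction has three steps:

1. Designing $\varphi$, and training a group so that its outputs correlate almost optimally with a given vector (Lemmas 3–5).
2. Training the groups in turn, so that the sum becomes positive on almost all patterns (Lemma 6).
3. Removing the remaining errors with a few more blocks (Lemma 7).

Let $\xi(q)=\sum_SJ_S\prod_{k\in S}q_k$ be a nonzero homogeneous multilinear polynomial in $\ell$ variables, of odd degree, with all $J_S\ge0$. Write $\xi(\mathbf 1)=\sum_SJ_S$ and set
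$$\varphi(z)=\xi(\mathbf 1)^{-1/2}\sum_S\sqrt{J_S}\prod_{k\in S}z_k .$$
For a standard Gaussian vector $Z$ we have $\mathbb E\varphi(Z)=0$ and $\mathbb E\varphi(Z)^2=1$.

A *plan* describes how a single weight is decided over $T$ rounds. For each $k\le\ell$ it gives a $\pm1$-valued function $\omega_k$ of independent standard Gaussians $U^0,B^0,U^1,\dots,B^{T-1},U^T$. The algorithm will draw the $U$'s itself and obtain the $B$'s from the data. Define
$$M_k^s=\mathbb E[\omega_k\mid U^0,B^0,\dots,B^{s-1},U^s],\qquad q_k^s=\mathbb E(M_k^s)^2,$$
$$\gamma_k^s=\partial_k\xi(q^s),\qquad c_k^s=\mathbb E[\omega_kB^s].$$
Quantities with index $s=-1$ are zero, and $\Delta$ denotes the increment from $s-1$ to $s$. Both $q_k^s$ and $\gamma_k^s$ are nondecreasing in $s$, and $q_k^T=1$. The *value* of the plan is
$$\mathcal E=\xi(\mathbf 1)^{-1/2}\sum_{k\le\ell}\ \sum_{s<T}c_k^s\sqrt{\Delta\gamma_k^s}. \tag{1}$$
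Multiplying $\xi$ by a positive constant changes neither $\varphi$ nor $\mathcal E$. Lemma 6 will show that a group supplies $\mathcal E^2/2$ nats for every $\ell$ weights, so we want $\mathcal E^2$ close to $2\ell\ln2$.

**Lemma 3** *For every $0<\eta<1$ there are $\ell$, $\xi$ and a plan with $\mathcal E\ge\sqrt{2(1-\eta)\ell\ln2}$. Each $\omega_k$ can be taken constant on the cells of a finite product grid.*

**Proof:** We use the following facts about the binary Gaussian channel. Let $\sigma$ be a uniform sign, and let $\Theta(\gamma)=\gamma\sigma+\beta(\gamma)$, where $\beta$ is an independent Brownian motion.

- The conditional mean of $\sigma$, given $\Theta$ up to time $\gamma$, is $\tanh\Theta(\gamma)$.
- The function $Q(\gamma)=\mathbb E\tanh^2\Theta(\gamma)=\mathbb E[\sigma\tanh\Theta(\gamma)]$ is continuous and nondecreasing. It satisfies $\int_0^\infty(1-Q)=2\ln2$ (Guo, Shamai and Verdú 2005).
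- The innovation $I(\gamma)=\Theta(\gamma)-\int_0^\gamma\tanh\Theta$ is a Brownian motion in the filtration of $\Theta$ (Liptser and Shiryaev 2001, Chapter 7). By its definition, $\mathbb E[\sigma I(\gamma)]=\int_0^\gamma(1-Q)$.

Fix a small $\zeta\in(0,1)$, and choose $\gamma_*$ with $\int_0^{\gamma_*}(1-Q)\ge2(1-\zeta)\ln2$. Take an odd $p\ge\max(3,4\gamma_*/\zeta)$ and integers $W\ge4p^2/\zeta$ and $L\ge2W/\zeta$. Put $\lambda=2(1+\zeta)p\ln2$. For a sequence $r=(r_i)$, write
$$\bar r_j=\frac1W\sum_{i=j-W+1}^jr_i,\qquad\Gamma_i(r)=\frac\lambda W\sum_{j=i}^{i+W-1}\bar r_j^{\,p-1}.$$

*An infinite chain.* Keep $r_i^s=1$ for $i\le0$. For $i\ge1$, let $r_i^0=0$ and $r_i^{s+1}=Q(\Gamma_i(r^s))$. By induction, $r_i^s$ is nondecreasing in $s$ and nonincreasing in $i$. Its limit $r$ satisfies $r_i=Q(\Gamma_i(r))$ for $i\ge1$. Let $r_\infty=\lim_ir_i$. We bound $r_\infty$ from below by a version of the potential argument of Yedla et al. (2014).

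For any $\gamma$, the indices $i\ge1$ with $\Gamma_i(r)>\gamma$ form an initial segment, and $r_i\ge Q(\gamma)$ on it. The sum of $r_{i-1}-r_i$ over that segment is thus at most $1-Q(\gamma)$. Integrating over $\gamma$ gives
$$\sum_{i\ge1}\Gamma_i(r)(r_{i-1}-r_i)\le2\ln2 .$$
On the other hand, $0\le\bar r_{j-1}-\bar r_j\le1/W$, so
$$\bar r_{j-1}^{\,p}-\bar r_j^{\,p}\le p\,(\bar r_j^{\,p-1}+p/W)(\bar r_{j-1}-\bar r_j).$$
Exchanging the order of summation, we obtain
$$\sum_{i\ge1}\Gamma_i(r)(r_{i-1}-r_i)=\lambda\sum_{j\ge1}\bar r_j^{\,p-1}(\bar r_{j-1}-\bar r_j)\ge\frac\lambda p\Big(1-r_\infty^p-\frac{p^2}W\Big).$$
Together the two bounds give
$$r_\infty^p\ge1-\frac1{1+\zeta}-\frac\zeta4\ge\frac\zeta4 .$$
Hence $\Gamma_i(r)\ge\lambda\zeta/4>\gamma_*$ for all $i$. Fix $T$ such that $\Gamma_i(r^{T-1})\ge\gamma_*$ for $1\le i\le L$.

*The polynomial.* Index the blocks by pairs $(i,a)$ with $2-W\le i\le L+W-1$ and $1\le a\le p$. Then $\ell=p(L+2W-2)\le(1+\zeta)pL$. Define
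$$\xi(q)=\lambda\sum_{j=1}^{L+W-1}\ \prod_{a=1}^p\Big(\frac1W\sum_{i=j-W+1}^jq_{i,a}\Big).$$
We have $\xi(\mathbf 1)\le2(1+\zeta)\ell\ln2$. Call a block *inner* if $1\le i\le L$. When $q_{i,a}$ does not depend on $a$, the derivative of $\xi$ at an inner block is $\Gamma_i(q)$.

*The plan.* Blocks that are not inner use $\omega=\operatorname{sign}U^0$. They have $q^s=1$ for $s\ge0$ and contribute nothing to (1). For inner blocks, define numbers by
$$q^0_i=0,\qquad\gamma_i^s=\Gamma_i(q^s)\quad(s<T),\qquad q_i^{s+1}=Q(\gamma_i^s)\quad(s<T-1).$$
By monotonicity $q^s_i\ge r_i^s$, so $\gamma_i^{T-1}\ge\gamma_*$.

To realize these numbers, fix an inner block and drop its index. Let
$$B^s=\big(I(\gamma^s)-I(\gamma^{s-1})\big)/\sqrt{\Delta\gamma^s},$$
or let $B^s$ be an independent Gaussian if $\Delta\gamma^s=0$. Consider the sequence
$$B^0,\ \Theta(\gamma^0),\ B^1,\ \Theta(\gamma^1),\ \dots,\ B^{T-1},\ \sigma .$$
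Each $B^s$ is a standard Gaussian independent of the earlier terms. The term following $B^s$ can be generated from its conditional law using an independent Gaussian $U^{s+1}$. This expresses $\omega=\sigma$ in the form required of a plan.

For $1\le s<T$ we have $M^s=\tanh\Theta(\gamma^{s-1})$, so the plan has the prescribed $q^s$ and $\gamma^s$. Moreover,
$$\sum_{s<T}c^s\sqrt{\Delta\gamma^s}=\mathbb E[\sigma I(\gamma^{T-1})]\ge2(1-\zeta)\ln2 .$$
Summing over the $pL$ inner blocks gives $\mathcal E>0$ and
$$\mathcal E^2\ge2\ell\ln2\cdot\frac{(1-\zeta)^2}{(1+\zeta)^3}.$$
This exceeds $2(1-\eta)\ell\ln2$ for small $\zeta$.

Finally, (1) is continuous in the functions $\omega_k\in L^2$, and signs that are constant on the cells of a finite product grid are dense among $\pm1$-valued functions. □

Fix $\eta$ and such a plan, and rescale $\xi$ so that $\xi(\mathbf1)=1$. Each $M_k^s$ is now given by a finite table.

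To follow the plan we need fresh Gaussians from the data. Let $X$ be the $m\times d$ matrix of the inputs to one block. We examine it by *probes*. A left probe is a unit vector $e\in\mathbb R^m$ orthogonal to the span $E$ of the earlier left probes. A right probe is a unit vector $v\in\mathbb R^d$ orthogonal to the span $F$ of the earlier right probes. Their respective *answers* are
$$B_e=\Pi_{F^\perp}X^{\mathsf T}e+\Pi_Fb,\qquad C_v=\Pi_{E^\perp}Xv+\Pi_Eb',$$
where $\Pi$ denotes orthogonal projection and $b,b'$ are new standard Gaussian vectors. A probe may depend on earlier answers and on any randomness independent of $X$. The next lemma is the conditioning method of Bolthausen (2014).

**Lemma 4** *Each answer is a standard Gaussian vector independent of everything seen before it. For each right probe $v$,*
$$Xv=C_v+\sum_e\big(\langle B_e,v\rangle-\langle C_v,e\rangle\big)\,e, \tag{2}$$
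*where the sum is over the earlier left probes.*

**Proof:** Condition on the history, including $\Pi_EX$ and $X\Pi_F$. We claim that $\Pi_{E^\perp}X\Pi_{F^\perp}$ is then a standard Gaussian matrix on $E^\perp\otimes F^\perp$. This holds at the start. In suitable orthonormal bases, a probe reveals one row or column of this matrix and leaves the other entries independent, so the claim persists. The added vector fills in the missing directions of the answer, which proves the first statement.

For (2), note that $\Pi_{E^\perp}Xv=\Pi_{E^\perp}C_v$. Also $\langle Xv,e\rangle=\langle B_e,v\rangle$, since $v$ is orthogonal to all right probes made before $e$. □

Figure 1 gives the algorithm for one group. Products and functions of vectors are taken entry by entry. To *probe with* a vector means to orthogonalize it against the earlier probes on the same side and normalize it. If nothing remains, any admissible probe is used.

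> **Algorithm TRAIN-GROUP($g$)**
>
> **Input:** a vector $g\in\mathbb R^m$ and the matrices $X_1,\dots,X_\ell$ of the group.
>
> For $s=0,\dots,T$:
>
> 1. For each $k$, draw a standard Gaussian $U_k^s\in\mathbb R^d$. Compute $M_k^s\in\mathbb R^d$ from $U_k^0,B_k^0,\dots,U_k^s$ according to the plan.
> 2. For each $k$ with $\Delta q_k^s>0$, probe $X_k$ on the right with $\Delta M_k^s$. Call the answer $C_k^s$.
> 3. Put $Z_k^s=\sum_{r\le s}\sqrt{\Delta q_k^r}\,C_k^r$ for each $k$, omitting terms with $\Delta q_k^r=0$. Then put $Y_k^s=\partial_k\varphi(Z^s)$.
> 4. If $s<T$, then for each $k$ with $\Delta\gamma_k^s>0$, probe $X_k$ on the left with $g\,\Delta Y_k^s$. Call the answer $B_k^s$. For the other $k$, draw $B_k^s$ as a new standard Gaussian vector.
>
> **Output:** the weights $w_k=M_k^T\in\{\pm1\}^d$.

*Figure 1: An algorithm for training one group of blocks.*

For random vectors in $\mathbb R^m$, write $u\approx u'$ if $\frac1m\sum_\nu|u_\nu-u'_\nu|^t\to0$ in probability for every $t\ge1$. By Hölder's inequality, applying a fixed polynomial preserves this relation, provided the vectors on one side have i.i.d. entries with a fixed law and all moments finite.

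**Lemma 5** *Let $m=Ad$ with $A$ fixed. Let the entries of $g$ be independent copies of a bounded variable $G$ with $\|G\|_2>0$, independent of the matrices of the group. Put $Z_k=Z_k^T$ and*
$$R_k=\sum_{s<T:\ \Delta\gamma_k^s>0}c_k^s\,\Delta Y_k^s\big/\sqrt{\Delta\gamma_k^s}.$$
*Then the fields produced by TRAIN-GROUP satisfy*
$$X_kw_k/\sqrt d\ \approx\ Z_k+\frac{g\,R_k}{\|G\|_2\sqrt A}. \tag{3}$$
*The $m$ rows of $(Z,R)$ are i.i.d. and independent of everything seen before the call. Their law depends only on $\xi$ and the plan, and has all moments. In each row, $Z$ is standard Gaussian and $\mathbb E\langle\nabla\varphi(Z),R\rangle=\mathcal E$.*

**Proof:** By Lemma 4, all the vectors $U_k^s$, $B_k^s$ and $C_k^s$ are independent standard Gaussians, independent of the past. Each row of $(Z,R)$ is a fixed polynomial in the corresponding entries of the $C$'s. Since $q_k^T=1$, each row of $Z$ is standard Gaussian.

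Within one row, the processes $Z_k^s$ are independent centered martingales with variances $q_k^s$. Since $\varphi$ is multilinear, $Y_k^s$ is a martingale, and
$$\mathbb E(Y_k^s)^2=\sum_{S\ni k}J_S\prod_{j\in S\setminus k}q_j^s=\gamma_k^s .$$
Thus $\mathbb E[Y_k^T\Delta Y_k^s]=\Delta\gamma_k^s$, and (1) gives $\mathbb E\langle\nabla\varphi(Z),R\rangle=\mathcal E$.

To prove (3), fix a block and drop its index. Let $e^r$ and $v^s$ be its probes. Sums below run over the rounds in which the relevant probe is made.

Martingale increments are orthogonal. By the law of large numbers, the Gram matrix of the vectors $\Delta M^s/\sqrt{d\,\Delta q^s}$ tends to the identity. So does that of the vectors $g\,\Delta Y^r/(\|G\|_2\sqrt{m\,\Delta\gamma^r})$. Orthonormalization therefore changes each family by a linear map that tends to the identity. It follows that
$$\sqrt m\,e^r\approx\frac{g\,\Delta Y^r}{\|G\|_2\sqrt{\Delta\gamma^r}},\qquad\frac{\langle w,v^s\rangle}{\sqrt d}\to\sqrt{\Delta q^s},\qquad\frac{\langle B^r,v^s\rangle}{\sqrt d}\to\frac{\mathbb E[B^r\Delta M^s]}{\sqrt{\Delta q^s}} .$$
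For $r<s$, the number $\langle C^s,e^r\rangle$ is a standard Gaussian, so $\langle C^s,e^r\rangle e^r\approx0$.

The vector $w=\sum_s\Delta M^s$ lies in the span of the $v^s$. Expanding it in this basis and applying (2), we get
$$\frac{Xw}{\sqrt d}\approx\sum_s\sqrt{\Delta q^s}\,C^s+\frac1{\sqrt A}\sum_r\sqrt m\,e^r\sum_{s>r}\mathbb E[B^r\Delta M^s].$$
The innermost sum equals $\mathbb E[B^r(\omega-M^r)]=c^r$, because $M^r$ is independent of $B^r$. This is (3). □

A group can thus give the patterns a small push in any prescribed direction. We choose the directions by imitating the Föllmer drift, which steers a Brownian motion at the least cost in entropy (see Lehec 2013). Below, $Z_0$ is a scalar standard Gaussian.

**Lemma 6** *Let $\psi:\mathbb R\to\mathbb R$ be smooth and nondecreasing, with $\psi'$ of compact support. For every large enough $A$ there are constants $N,a_1,\dots,a_N$ and a random variable $S$ with the following properties. One can train $N$ groups so that the vector of values of $\sum_ja_j\varphi(\text{fields of group }j)$ on the patterns is $\approx$ a vector of independent copies of $S$. Moreover,*
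$$(1-\eta)\frac{N\ell\ln2}{A}\le\mathbb E\psi(S)-\ln\mathbb Ee^{\psi(Z_0)}+\eta, \tag{4}$$
*and $\|(-S)_+\|_4\le C_\varphi$, where $C_\varphi$ depends only on $\varphi$.*

**Proof:** Let $V(t,u)=\ln\mathbb E\exp\psi(u+\sqrt{1-t}\,Z_0)$. All derivatives of $V$ are bounded on $[0,1]\times\mathbb R$. With primes denoting derivatives in $u$, we have $V'\ge0$, and the heat equation gives
$$\partial_tV+V''/2=-(V')^2/2 .$$

We define a scalar process, starting from $t_0=0$ and $S_0=0$. At step $j$, put $G=V'(t_{j-1},S_{j-1})$ and $b=\|G\|_2$, and take an independent row $(Z,R)$ as in Lemma 5.

- If $b\ge\eta$, the step is *active*. Put $\Phi_j=\varphi\big(Z+GR/(b\sqrt A)\big)$ and $a_j=\mathcal E/(b\sqrt A)$.
- If $b<\eta$, the step is *idle*. Put $\Phi_j=\varphi(Z)$ and $a_j=A^{-1/4}$.

Set $S_j=S_{j-1}+a_j\Phi_j$ and $t_j=t_{j-1}+a_j^2$. Stop when $t_j$ first reaches $1$, reducing the last $a_j$ so that $t_N=1$. Put $S=S_N$. The numbers $N$ and $a_j$ are deterministic. In what follows, the constants in $O(\cdot)$ do not depend on $A$. Since $V'$ is bounded, $N=O(A)$.

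The algorithm maintains $m$ independent copies of this process. In an active step it calls TRAIN-GROUP on the copies of $G$, and updates the copies using the resulting $(Z,R)$. In an idle step it sets all weights of the group to $+1$, so that the fields are exactly standard Gaussian. Lemma 5 gives the asserted approximation.

In an active step $|G|/b=O(1)$. Expanding the polynomial $\varphi$, we find that, given the past,
$$\mathbb E\Phi_j=\frac{\mathcal EG}{b\sqrt A}+O(A^{-1}),\qquad\mathbb E\Phi_j^2=1+O(A^{-1/2}),\qquad\mathbb E\Phi_j^4=\mathbb E\varphi(Z)^4+O(A^{-1/2}).$$
Consider an active step other than the last, so that $a_j=\Theta(A^{-1/2})$. By Taylor's formula, it increases $\mathbb EV(t_j,S_j)$ by
$$\frac{a_j\mathcal Eb}{\sqrt A}-\frac{a_j^2b^2}2+O(a_j^2A^{-1/2})=\frac{\mathcal E^2}{2A}+O(a_j^2A^{-1/2}).$$
An idle step increases it by at least $-a_j^2\eta^2/2-O(a_j^2A^{-1/4})$. The last step changes it by $O(A^{-1/4})$. Apart from the last step, at most $\sqrt A$ steps are idle. Since $\sum a_j^2=1$, summing gives
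$$\mathbb E\psi(S)-V(0,0)\ge(N-\sqrt A-1)\frac{\mathcal E^2}{2A}-\frac{\eta^2}2-O(A^{-1/4}).$$
By Lemma 3, this implies (4) for large $A$.

Finally, every conditional mean of $\Phi_j$ is at least $-O(1/A)$, and $\sum a_j\le\sqrt N=O(\sqrt A)$. Hence $S$ is at least its martingale part minus $O(A^{-1/2})$. By Burkholder's inequality and $\sum a_j^2=1$, the $L^4$ norm of the martingale part is at most an absolute constant times $\max_j\|\Phi_j\|_4$. For large $A$, this maximum is at most $\|\varphi(Z)\|_4+1$. □

The last errors are removed by a weighted form of the multistage majority rule of Kim and Roche (1998).

**Lemma 7** *For every $\kappa>0$ there is $\delta_0>0$ such that the following holds for each fixed $0<\delta\le\delta_0$. Let $u\in\mathbb R^m$ satisfy $\|(\kappa-u)_+\|\le\sqrt m\,\delta/16$. Let $X$ be an independent $m\times\delta m$ standard Gaussian matrix. With high probability, $O(m^2)$ operations suffice to find $w\in\{\pm1\}^{\delta m}$ such that every entry of $u+Xw/\sqrt m$ is positive.*

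**Proof:** Let $J=\lceil\log_2\ln m\rceil$. Divide the columns into $J$ batches. For $j\ge2$, batch $j$ has $d_j=\lfloor16^{1-j}\delta m\rfloor$ columns, and batch $1$ has the rest. For large $m$, the number $\sigma_j^2=d_j/m$ lies between $16^{1-j}\delta/2$ and $16^{1-j}\delta$. Put $\kappa_j=2^{-j}\kappa$. We add the contributions of the batches to $u$ one at a time, maintaining
$$\|(\kappa_j-u)_+\|\le\sqrt m\,\delta\,16^{-j-1}\quad\text{after batch }j. \tag{5}$$
The case $j=0$ is the hypothesis.

Let $X_j$ be batch $j$, let $f=(\kappa_{j-1}-u)_+$, and let $e=f/\|f\|$. If $f=0$, take any nonnegative unit vector $e$. Choose $w=\operatorname{sign}(X_j^{\mathsf T}e)$. By Lemma 4, there is a standard Gaussian vector $C$ with
$$X_jw=\sqrt{d_j}\,C+\big(\|X_j^{\mathsf T}e\|_1-\sqrt{d_j}\,\langle C,e\rangle\big)e .$$
The coefficient of $e$ has mean $d_j\sqrt{2/\pi}$ and variance $O(d_j)$. It is therefore at least $d_j/2$ with probability $1-O(1/d_j)$. By (5), $d_j/(2\sqrt m)\ge\|f\|$. Since $e\ge0$, we get, entry by entry,
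$$u+X_jw/\sqrt m\ \ge\ u+f+\sigma_jC\ \ge\ \kappa_{j-1}+\sigma_jC. \tag{6}$$

The new shortfall below $\kappa_j$ is at most $(\sigma_j|C_\nu|-\kappa_j)_+$ in entry $\nu$. The mean square of this bound is at most
$$105\,\sigma_j^8\kappa_j^{-6}=O(\delta^4\kappa^{-6}2^{-10j}).$$
For small $\delta_0$, this is at most half of $\delta^216^{-2j-2}$ for every $j$. By Chebyshev's inequality, (5) fails with probability at most $(\ln m)^{O(1)}/m$. So all batches succeed with high probability.

In the last batch, $\kappa_{J-1}/\sigma_J=\Omega(\ln m)$. The right side of (6) is then positive in all $m$ entries with high probability. □

**Theorem 2** *For every rational $\alpha>0$ and every $\epsilon>0$ there are an integer $K$, a multilinear polynomial $P$ in $K$ variables, and a randomized algorithm with the following property. Let $n=Kd$. The algorithm is given $m=\alpha n$ independent standard Gaussian patterns, with any labels independent of them. It uses $O(mn)$ operations and outputs $n$ binary weights. With high probability, the resulting polynomial tree*

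*(a) stores all $m$ patterns, if $\alpha<1$;*

*(b) stores all but at most $(D(\alpha)+\epsilon)m$ of them, if $\alpha\ge1$.*

**Proof:** We choose a small $\eta\le1/10$ and take $\varphi$ from Lemma 3. Next we choose $\kappa\in(0,1)$ and $H>0$, and a smooth nondecreasing $\psi$ equal to $-H$ on $(-\infty,\kappa]$ and to $0$ on $[2\kappa,\infty)$. Last, we choose a large $K$ such that $A=\alpha K$ is an integer, and apply Lemma 6. Put $\pi=\Pr(S\le\kappa)$, so that $\mathbb E\psi(S)\le-H\pi$.

(a) Choose $\kappa$ so that $-\ln\Pr(Z_0\ge2\kappa)\le\ln2+\eta$. Whatever $H$ is, (4) gives
$$(1-\eta)\frac{N\ell\ln2}A+H\pi\le\ln2+2\eta\le1 .$$
Thus $N\ell\le(1+O(\eta))A$ and $\pi\le1/H$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\kappa-S)_+^2\le(1+C_\varphi)^2/\sqrt H .$$
Let $\delta=\min(\eta,\delta_0/2)$, with $\delta_0$ from Lemma 7. Choose $H$ so large that the last bound is less than $(\delta/16)^2$.

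Take $K_0=\lceil\delta A\rceil$ further blocks, and define
$$P=\sum_{j=1}^Na_j\,\varphi(\text{fields of group }j)+\frac1{\sqrt A}\sum_{\text{further blocks }k}z_k .$$
This polynomial is odd and multilinear. It uses at most $(1+O(\eta))\alpha K+1$ blocks, which is at most $K$ for small $\eta$ and large $K$. The weights of any remaining blocks are arbitrary.

Let $u$ be the vector of values of the first sum after training. By Lemma 6 and the law of large numbers, $\|(\kappa-u)_+\|\le\sqrt m\,\delta/16$ with high probability. The second sum has the form $Xw/\sqrt m$, where $X$ is independent of $u$ and has $(K_0/A)m$ columns. For large $A$ we have $\delta\le K_0/A\le\delta_0$. Lemma 7 now makes $P$ positive on every pattern.

(b) Choose $D'$ with $D(\alpha)<D'<\min(D(\alpha)+\epsilon,1/2)$, and let $H=\ln((1-D')/D')$. For small $\kappa$,
$$-\ln\mathbb Ee^{\psi(Z_0)}\le\ln(2(1-D'))+\eta .$$
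Let $P$ consist of the first sum alone. It errs on at most $(\pi+o(1))m$ patterns with high probability. Writing $\rho=N\ell\ln2/A$, we get from (4)
$$(1-\eta)\rho\le\ln(2(1-D'))-H\pi+2\eta=\ln2-h(\pi)-\mathrm{KL}(\pi\|D')+2\eta, \tag{7}$$
where KL is the binary relative entropy.

Since $\rho\ge0$ and $\ln(2(1-D'))<H/2$, we have $\pi<1/2$ for small $\eta$. The error bound holds in particular for uniform labels, and only $N\ell d$ weights affect $P$. Lemma 1 therefore forces $\rho\ge\ln2-h(\pi)$. Substituting this in (7) gives $\mathrm{KL}(\pi\|D')\le3\eta$, so $\pi\to D'$ as $\eta\to0$.

For small $\eta$ we conclude that $\pi<D(\alpha)+\epsilon$. By (7), we also have $\rho<\ln2-h(D(\alpha))=(\ln2)/\alpha$. This says that $N\ell<K$, so there are enough blocks.

In both cases each input matrix is multiplied by a bounded number of vectors. The remaining work is $O(m\ln\ln m)$, so the total is $O(mn)$. □

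## 4 Conclusion and Open Problems

Binary weights do not by themselves force a gap between what a network can store and what an efficient algorithm can make it store. On random patterns, two nonoverlapping architectures can be trained at every load below one pattern per weight. By Lemma 1, neither this load nor the error $D(\alpha)$ can be improved for random labels.

The constants are large. The exponent in Theorem 1 grows as $\alpha\to1$, and so do the size and degree of the polynomial in Theorem 2. It would be useful to know how slowly they can grow. Our proof of Theorem 2 also uses Gaussian patterns in Lemma 4, and we have not proved it for Boolean ones.

The hidden units in Theorem 1 are narrow and have binary outputs, while those in Theorem 2 are wide and have real outputs. It remains open whether loads approaching one can be reached efficiently with a constant number of wide units that have binary outputs, as in the machine of Barkai and Kanter.
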